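\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle#1|}

\title{Perfectly Correct Commitment over Heisenberg--Weyl Channels with Logarithmic Entanglement Overhead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
We consider string commitment over quantum channels that apply a random Heisenberg--Weyl operator to a $d$-dimensional input and give the receiver a classical flag. Under a nondegeneracy condition, Chou found their noninteractive capacity when an honest sender may be rejected with vanishing probability. We work in the same model, which has trusted preshared entanglement and classical verification, and require that an honest sender never be rejected. For every channel in the class and every entanglement rate, we obtain a single-letter formula for the noninteractive capacity. It depends on the group of translations that preserve the support of the noise, and equals Chou's expression when this group is trivial. Below capacity, any fixed positive hiding and binding errors are reached over $n$ channel uses with $O(\log n)$ ebits beyond the entanglement rate. This overhead is in general unavoidable. If the noise omits at most one operator for each flag value, then committing to $k$ bits with fixed nontrivial errors requires Schmidt rank $\Omega(k)$, for any number of channel uses and even with an interactive commit phase. For example, if the channel applies a uniformly random nonidentity operator, then no bit can be committed without entanglement, while, at fixed nontrivial errors, $\Theta(\log n)$ ebits are necessary and sufficient for every rate strictly between $0$ and $\log_2d$.
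\end{abstract}

\section{Introduction}
\label{sec:introduction}

A commitment scheme \cite{blum} lets a sender, Alice, fix a string now and disclose it later to a receiver, Bob. It should keep the string from Bob until it is disclosed (Hiding), prevent Alice from changing it (Binding), and lead Bob to accept when both parties follow the rules (Correctness). Noiseless quantum communication cannot provide these guarantees against unbounded parties \cite{mayers,lochau}, but a noisy channel can \cite{crepeau}. The optimal number of committed bits per channel use was found for classical channels in \cite{wni}, and for noninteractive protocols over nonredundant classical--quantum channels in \cite{hw}.

Chou \cite{chou} treats channels with a quantum input of prime-power dimension $d$. Each use draws a pair $(F,Z)$, applies the Heisenberg--Weyl operator $W_Z$, and shows the flag $F$ to Bob. If the parties share $E$ ebits per use and a Fourier condition on the noise holds, the noninteractive capacity is
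\begin{equation}
\min\{H(Z|F),\log d+E\}.
\label{eq:chou}
\end{equation}
In this result, an ebit adds at most one committed bit to first order, and a sublinear number of ebits does not change the capacity. Bob's test is statistical, so atypical noise can make him reject an honest Alice.

In this paper, we determine how far \eqref{eq:chou} can be strengthened to \emph{perfect correctness}, under which a rejection proves that Alice cheated. This is the most one can ask of the verification step, since the correctness and binding errors of a hiding protocol cannot both be zero, already for classical channels \cite[Th.~5]{wni}. We prove three results.

First, we find the noninteractive capacity with perfect correctness for every channel in the class and every $E\geq0$, with no Fourier condition (Theorem~\ref{thm:capacity}). The formula involves the group $P$ of translations that preserve the support of $Z$ given each value of $F$. If $P$ is trivial, the rate \eqref{eq:chou} survives in full. Otherwise the loss can be total, as it is for the depolarizing channel.

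Second, every rate below this capacity is reached with binding error $e^{-\Omega(m)}$ using $nE+O(m\log n)$ ebits, for $m$ up to a constant fraction of the number $n$ of channel uses (Theorem~\ref{thm:achievability}).

Third, the logarithmic term is necessary for channels that omit at most one Heisenberg--Weyl operator for each flag value (Theorem~\ref{thm:lower}). For fixed nontrivial errors, the length of a perfectly correct commitment over such a channel is at most proportional to the Schmidt rank of the preshared state. Neither more channel uses nor two-way classical communication in the commit phase relaxes this bound. As a result, for a qubit Pauli channel with exactly three possible errors, the longest string that can be committed with $c$ ebits and unlimited channel uses has length $2^{\Theta(c)}$.

Our achievability proof starts from the stabilizer encoding of \cite{chou}. Bob can test a block of inputs without false alarms if he holds a full-rank purification of it. He cannot afford this for every block, and it is useless if Alice knows which blocks he has chosen. We therefore give Bob a small pointer register, in a superposition of ``no block'' and of all block positions. On the first branch, which has most of the weight, the tested position is independent of Alice's actions. The coherence with the other branches is what makes the test effective on that branch.

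For the converse of the capacity formula, we observe that Alice can apply a random operator indexed by $P$ without ever being rejected, which reduces the problem to $P$-invariant inputs. The lower bound on entanglement is algebraic. We show that, for each public transcript, the pairs of views that can occur together form the nonzero pattern of a matrix whose rank is at most the Schmidt rank $K$. Binding then yields many linearly independent polynomials of low degree in $K$ variables.

\emph{Comparison with the most closely related work.}
The model, the stabilizer encoding, and the extractor that reads the noise from the environment are taken from \cite{chou}. Combining a code of large distance with randomization goes back to \cite{wni}. The capacity theorems of \cite{wni,hw,chou} allow a positive correctness error. A one-use classical example with no correctness error and binding error $1/2$ appears in \cite[Rem.~6]{wni}. We know of no earlier capacity formula or entanglement bound for perfectly correct commitment over quantum channels. Entanglement is known to help zero-error communication \cite{duan,clmw}, which is a different task. Superposing a position with a null position is the idea behind quantum private queries \cite{glm}. Our lower bound builds on the fact that tensor powers of the space of traceless matrices are transitive \cite[Cor.~3.5, Ex.~3.9]{dmr}, which underlies the case $K=1$. It also uses the notion of nondeterministic rank \cite{dewolf}, and the linear independence method for polynomials, as in, e.g., \cite{alon}.

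Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the model, and Section~\ref{sec:main} states the results. Sections~\ref{sec:achievability} and~\ref{sec:converse} prove the capacity formula. Section~\ref{sec:interactive} proves the lower bound on entanglement, and Section~\ref{sec:conclusion} lists what remains open.

\section{Notation}
\label{sec:notation}

Logarithms are in base $2$, all systems and alphabets are finite, and identity factors are omitted. Let $d$ be a power of a prime $p$, and let $G\triangleq\mathbb F_d^2$. For $z=(a,b)\in G$ and $j\in\mathbb F_d$, set $W_z\ket j\triangleq e^{2\pi\mathrm i\operatorname{tr}(bj)/p}\ket{j+a}$, where $\operatorname{tr}:\mathbb F_d\to\mathbb F_p$ is the field trace. For $z\in G^\ell$, $W_z$ is the tensor product of the $W_{z_i}$. These unitaries form an orthogonal operator basis, $W_uW_z$ equals $W_{u+z}$ up to a phase, and $W_uW_z=e^{2\pi\mathrm i\langle u,z\rangle/p}W_zW_u$ for a nondegenerate alternating $\mathbb F_p$-bilinear form $\langle\cdot,\cdot\rangle$.

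For an additive subgroup $L\subseteq G^\ell$, $L^\perp$ is its orthogonal complement under this form, so $|L||L^\perp|=d^{2\ell}$. We call $L$ self-orthogonal if $L\subseteq L^\perp$. For such $L$, we use two standard facts on stabilizer codes \cite{ketkar}. They also follow from \cite[Lem.~1 and~2]{chou}, by splitting each qudit into systems of dimension $p$.
\begin{enumerate}[(S1)]
\item A joint eigenspace $\mathcal Q_L$ of $\{W_v:v\in L\}$ has dimension $d^\ell/|L|$. As $e$ runs over representatives of $G^\ell/L^\perp$, the spaces $W_e\mathcal Q_L$ form an orthogonal decomposition of $(\mathbb C^d)^{\otimes\ell}$.
\item Let $\ket{\Phi_L}^{A^\ell M}$ be maximally entangled between $\mathcal Q_L$ and a register $M$ of the same dimension. Up to a phase, $W_x\ket{\Phi_L}$ depends only on $x+L$, and one vector per coset gives an orthonormal basis of $A^\ell M$.
\end{enumerate}
If $Z$ is a random element of a group and $L$ is a subgroup, $Z+L$ denotes the random coset.

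\section{Problem Statement}
\label{sec:problem}

\subsection{Channel model}

Let $(F,Z)$ have distribution $q$ on $\mathcal F\times G$, where every $f\in\mathcal F$ has positive probability. The channel from $A$ to $FB$ is
\begin{equation*}
\mathcal N_q(\rho)=\sum_{f,z}q(f,z)\proj f^F\otimes W_z\rho W_z^\dagger.
\end{equation*}
In its isometric extension, an environment that neither party can access receives $\ket{f,z}$. Define the supports and their \emph{period group} by
\begin{equation*}
\mathcal Z_f\triangleq\{z:q(f,z)>0\},\qquad
P\triangleq\{u\in G:\mathcal Z_f+u=\mathcal Z_f\text{ for all }f\in\mathcal F\}.
\end{equation*}
For $f\in\mathcal F^\ell$, we write $\mathcal Z_f\triangleq\mathcal Z_{f_1}\times\cdots\times\mathcal Z_{f_\ell}$.

\subsection{Commitment protocols}

The following definitions are those of \cite{chou} with the correctness error set to zero.

\begin{definition}
In an $(n,k,K)$ protocol, Alice has a string $S\in\{0,1\}^k$, and the parties start from a prescribed pure state of Schmidt rank at most $K$, which we count as $\log K$ ebits. Bob's share is denoted by $B_0$ and may be taken to have dimension at most $K$.
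\begin{itemize}
\item In the commit phase, Alice sends $A^n$ through $n$ uses of $\mathcal N_q$, and both parties may perform any local operations. The protocol is \emph{noninteractive} if nothing else is sent. An \emph{interactive} protocol may also exchange finitely many noiseless classical messages at any time in this phase. Bob ends with a classical record $C_{\mathrm{com}}$, which includes these messages, and a quantum register $B_{\mathrm{aux}}$.
\item In the reveal phase, Alice sends a classical decommitment. From it and $C_{\mathrm{com}}$, Bob computes a string $\widehat S$ and a bit $J$, where $J=0$ means that he accepts $\widehat S$.
\end{itemize}
\end{definition}

\begin{definition}
An $(n,k,K)$ protocol is a \emph{perfectly correct $(n,k,K,\beta,\gamma)$ protocol} if it has the following properties.
\begin{enumerate}
\item \emph{Perfect correctness.} If both parties are honest, then $\Prb[J=0,\widehat S=s\mid S=s]=1$ for all $s$.
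\item \emph{Hiding.} For each strategy of Bob against an honest Alice, his states at the end of the commit phase, for all $s$, are within $\beta$ in trace norm of one fixed state.
\item \emph{Binding.} For each commit strategy of Alice against an honest Bob, there is a measurement of $B_{\mathrm{aux}}$ and the channel environments, selected by $C_{\mathrm{com}}$, whose outcome $\widetilde S\in\{0,1\}^k$ satisfies $\Prb[J=0,\widehat S\neq\widetilde S]\leq\gamma$ for all reveal strategies. We call this measurement the extractor.
\end{enumerate}
We call the errors \emph{nontrivial} if $\beta,\gamma>0$ and $\gamma+\beta/2<1$.
\end{definition}

\begin{definition}
For $E\geq0$, $C_0(E;\mathcal N_q)$ is the supremum of $\liminf_nk_n/n$ over sequences of perfectly correct noninteractive $(n,k_n,K_n,\beta_n,\gamma_n)$ protocols with $\beta_n,\gamma_n\to0$ and $\limsup_nn^{-1}\log K_n\leq E$. The same supremum with $K_n=1$ is denoted by $C_0(\mathcal N_q)$.
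\end{definition}

Note that $E=0$ allows a sublinear number of ebits, whereas $C_0(\mathcal N_q)$ allows none.

\section{Main Results}
\label{sec:main}

Define
\begin{equation}
d_P\triangleq\sqrt{\frac{|P^\perp|}{|P\cap P^\perp|}},\qquad
R_q(E)\triangleq\min\bigl\{H(Z+P|F),\ H(Z+P+P^\perp|F)+\log d_P+E\bigr\}.
\label{eq:rate}
\end{equation}

\begin{theorem}
\label{thm:capacity}
For every $q$ and every $E\geq0$, the noninteractive capacity with perfect correctness is
\begin{equation*}
C_0(E;\mathcal N_q)=R_q(E).
\end{equation*}
In particular, if $P=\{0\}$, then $C_0(E;\mathcal N_q)=\min\{H(Z|F),\log d+E\}$.
\end{theorem}

\begin{proof}
Achievability follows from Theorem~\ref{thm:achievability} below with $m=\lceil\log n\rceil$. For the converse, see Section~\ref{sec:converse}.
\end{proof}

\begin{theorem}
\label{thm:achievability}
Fix $q$, $E\geq0$, and $0<R<R_q(E)$. There are constants $c_1,c_2>0$ and a sequence $\beta_n\to0$ such that, for all large $n$ and all integers $1\leq m\leq c_2n$, there is a perfectly correct noninteractive $(n,\lceil nR\rceil,K,\beta_n,e^{-c_2m})$ protocol with
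\begin{equation*}
\log K\leq nE+m\log\frac{c_1n}{m}.
\end{equation*}
\end{theorem}

\begin{proof}
See Section~\ref{sec:achievability}.
\end{proof}

The next theorem limits what can be done with less entanglement. Its bound does not involve $n$.

\begin{theorem}
\label{thm:lower}
Suppose that $|\mathcal Z_f|\geq d^2-1$ for all $f\in\mathcal F$. Every perfectly correct interactive $(n,k,K,\beta,\gamma)$ protocol over $\mathcal N_q$ satisfies, for all integers $t\geq1$,
\begin{equation}
\gamma+\frac\beta2\geq2^{-k/t}-2^{-k}\binom{K+t-1}{t}.
\label{eq:lower}
\end{equation}
Consequently, $K=1$ forces $\gamma+\beta/2\geq1-2^{-k}$. Moreover, if $\gamma+\beta/2\leq\epsilon$ with $0<\epsilon<1$, then
\begin{equation}
K\geq(\ln2)\bigl(\epsilon^{-1/4}-1\bigr)\left(\frac k2-\frac34\log\frac1\epsilon+\log(1-\sqrt\epsilon)\right).
\label{eq:linear}
\end{equation}
\end{theorem}

\begin{proof}
See Section~\ref{sec:interactive}.
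\end{proof}

\begin{remark}
The bound for $K=1$ is attained without using the channel. If Bob accepts every string and the extractor outputs a uniform string, then $\beta=0$ and $\gamma=1-2^{-k}$.
\end{remark}

Together, Theorems~\ref{thm:achievability} and~\ref{thm:lower} give the order of the entanglement needed at a positive rate.

\begin{corollary}
\label{cor:threshold}
Suppose that $|\mathcal Z_f|\geq d^2-1$ for all $f$, with equality for some $f$. Then
\begin{equation*}
C_0(\mathcal N_q)=0,\qquad C_0(0;\mathcal N_q)=\min\{H(Z|F),\log d\}>0.
\end{equation*}
Fix $0<R<C_0(0;\mathcal N_q)$ and nontrivial errors $\beta,\gamma$. Let $K_n^\star$ be the least $K$ for which a perfectly correct $(n,\lceil nR\rceil,K,\beta,\gamma)$ protocol exists. Whether or not interaction is allowed,
\begin{equation*}
\log n-O(1)\leq\log K_n^\star\leq O(\log n).
\end{equation*}
Moreover, there is $\gamma_0<1$, depending only on $q$ and $R$, such that $K_n^\star=\Theta(n)$ if also $\gamma\geq\gamma_0$.
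\end{corollary}

\begin{proof}
A translation that preserves the complement of one point is zero, so $P=\{0\}$. The two capacities follow from Theorems~\ref{thm:lower} and~\ref{thm:capacity}, and \eqref{eq:linear} gives $K_n^\star=\Omega(n)$. For the upper bounds, apply Theorem~\ref{thm:achievability} with $E=0$ and $m=\lceil c_2^{-1}\ln(1/\gamma)\rceil$, which equals $1$ when $\gamma\geq\gamma_0\triangleq e^{-c_2}$.
\end{proof}

For example, let $F$ be constant and let $Z$ be uniform on $G\setminus\{0\}$. Then $H(Z)=\log(d^2-1)>\log d$, so the capacity jumps from $0$ to $\log d$ when sublinear entanglement is allowed. We next treat the qubit Pauli, erasure, and dephrasure channels considered in \cite{chou}.

\begin{corollary}
\label{cor:examples}
Let $E\geq0$.
\begin{enumerate}[(i)]
\item For a qubit Pauli channel, $C_0(E;\mathcal N_q)=\min\{H(q),1+E\}$ if exactly three of the four probabilities are positive, and $C_0(E;\mathcal N_q)=0$ otherwise. In all cases, $C_0(\mathcal N_q)=0$.
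\item For the qudit erasure channel with erasure probability $0<\epsilon<1$, $C_0(E;\mathcal N_q)=\min\{2\epsilon\log d,\log d+E\}$.
\item For the qubit dephrasure channel with erasure probability $\epsilon$ and phase-flip probability both in $(0,1)$, $C_0(E;\mathcal N_q)=\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), a subset of $\mathbb F_2^2$ of size $1$, $2$, or $4$ is a coset of its period group, so $H(Z+P)=0$. Size $3$ is covered by Theorem~\ref{thm:capacity} and Corollary~\ref{cor:threshold}. In (ii) and (iii), an erasure is equivalent to a flag $F=1$ under which $Z$ is uniform on $G$. In (ii), $\mathcal Z_0=P=\{0\}$. In (iii), $\mathcal Z_0=P=P^\perp=\{(0,0),(0,1)\}$, so $d_P=1$ and $H(Z+P|F)=\epsilon$.
\end{proof}

\section{Achievability: Proof of Theorem \ref{thm:achievability}}
\label{sec:achievability}

Section~\ref{subsec:labels} attaches classical labels to blocks of channel inputs and selects a code on these labels. Section~\ref{subsec:test} constructs a test of one block that has no false alarms. Section~\ref{subsec:protocol} shows how many blocks can share the entanglement needed for one test. Sections~\ref{subsec:hiding} and~\ref{subsec:binding} prove security.

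\subsection{Block labels and classical code}
\label{subsec:labels}

We first record a decomposition that is also used in the converse. Let $P_0\triangleq P\cap P^\perp$ and choose a subgroup $Q$ with $P^\perp=P_0\oplus Q$. Since $P_0$ is the radical of the form on $P^\perp$, the form is nondegenerate on $Q$. Hence,
\begin{equation}
G=Q\oplus Q^\perp,\qquad P\subseteq Q^\perp,\qquad|Q|=d_P^2.
\label{eq:decomposition}
\end{equation}
Write $Z=Z'+Z''$ accordingly, and let $U\triangleq Z''+P$. Then $Z+P$ is in one-to-one correspondence with $(Z',U)$, and $Z+P+P^\perp$ with $U$, so that
\begin{equation}
R_q(E)=H(U|F)+\min\{H(Z'|F,U),\log d_P+E\}.
\label{eq:split}
\end{equation}
The next lemma extends \cite[Lem.~3]{chou} to a nontrivial period group.

\begin{lemma}
\label{lem:entropy}
If $R'<R_q(E)$, there are $\ell$ and a self-orthogonal subgroup $L\neq\{0\}$ of $G^\ell$ such that $d^\ell/|L|\leq2^{\ell E}$ and $H(Z^\ell+L+P^\ell|F^\ell)>\ell R'$.
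\end{lemma}

\begin{proof}
See Appendix~\ref{app:entropy}.
\end{proof}

Fix $R<R'<R_q(E)$ and such $\ell$ and $L$. The label alphabet is $\mathcal X\triangleq G^\ell/(L+P^\ell)$. We write $\bar x$ for the class of $x\in G^\ell$, and apply the bar blockwise to elements of $(G^\ell)^N$. Let $\Psi_{\bar x}$ be the projector onto $\spn\{W_y\ket{\Phi_L}:\bar y=\bar x\}$. By (S2), $\{\Psi_{\bar x}\}_{\bar x\in\mathcal X}$ is a projective measurement on $A^\ell M$, and
\begin{equation}
W_z\Psi_{\bar x}W_z^\dagger=\Psi_{\bar x+\bar z}.
\label{eq:covariance}
\end{equation}

\begin{lemma}
\label{lem:code}
There are $\sigma\in(0,1/6]$ and $\beta'_N\to0$ with the following property. For all large $N$ and all $k\leq N\ell R'$, there are a code $\mathcal C\subseteq\mathcal X^N$ of minimum Hamming distance at least $3\sigma N$, a surjection $h:\mathcal C\to\{0,1\}^k$, and a distribution $\mu$ such that, for every $s$, if $\overline X$ is uniform on $h^{-1}(s)$ and independent of the noise, then the distribution of
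\begin{equation*}
V\triangleq\bigl(F^{\ell N},\overline X+\overline{Z^{\ell N}}\bigr)
\end{equation*}
is within $\beta'_N$ of $\mu$ in $\ell_1$ norm.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:code}.
\end{proof}

\subsection{A test without false alarms}
\label{subsec:test}

Set $\eta\triangleq\sigma/4$. Let $\mathcal E$ contain one representative of each nonzero coset of $L^\perp$, so $|\mathcal E|=|L|-1\geq1$. Let $Y'$ be a register with basis $\{\ket e:e\in\{0\}\cup\mathcal E\}$, and define
\begin{equation*}
\ket\psi^{Y'A^\ell M}\triangleq\sqrt{1-\eta}\,\ket0\ket{\Phi_L}+\sqrt{\frac\eta{|\mathcal E|}}\sum_{e\in\mathcal E}\ket eW_e\ket{\Phi_L}.
\end{equation*}
By (S1), the marginal of $\psi$ on $A^\ell$ has full rank. Also, $\dim(Y'M)=d^\ell$. Therefore, $\Theta\mapsto\Theta\ket\psi$ is a linear bijection from the operators on $A^\ell$ to the vectors of $Y'A^\ell M$.

For $f\in\mathcal F^\ell$ and $x\in G^\ell$, let $\Pi_{f,x}$ be the projector onto $\spn\{W_{z+x}\ket\psi:z\in\mathcal Z_f\}$. To test a block, Bob reads its flags $f$, draws a uniform guess $x'\in G^\ell$, and measures $\{\Pi_{f,x'},I-\Pi_{f,x'}\}$ on $Y'B^\ell M$. We say that the test \emph{refutes} $x$ if $x'=x$ and the second outcome occurs. The guess allows Bob to measure before he learns $x$. On the input $Y'A^\ell M$, refuting $x$ corresponds to the POVM element
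\begin{equation*}
\Gamma_x\triangleq d^{-2\ell}\sum_{f,z}q^{\otimes\ell}(f,z)\,W_z^\dagger(I-\Pi_{f,x})W_z.
\end{equation*}

\begin{lemma}
\label{lem:test}
There is $\kappa\in(0,1]$ such that, for all $x\in G^\ell$, we have $\Gamma_xW_x\ket\psi=0$ and
\begin{equation*}
\Gamma_x\succeq\kappa\,\proj0^{Y'}\otimes(I-\Psi_{\bar x}).
\end{equation*}
\end{lemma}

\begin{proof}
We have $\Gamma_x=W_x\Gamma_0W_x^\dagger$, so by \eqref{eq:covariance} it suffices to take $x=0$. The first claim holds by the definition of $\Pi_{f,0}$.

Write a vector in $\ker\Gamma_0$ as $\Theta\ket\psi$ with $\Theta=\sum_u\theta_uW_u$. Every term of $\Gamma_0$ is positive semidefinite, so $W_z\Theta\ket\psi$ lies in the range of $\Pi_{f,0}$ for all $f\in\mathcal F^\ell$ and $z\in\mathcal Z_f$. By the bijection above,
\begin{equation*}
W_z\Theta\in\spn\{W_{z'}:z'\in\mathcal Z_f\}.
\end{equation*}
The Heisenberg--Weyl operators are linearly independent. Hence, $\theta_u\neq0$ implies $\mathcal Z_f+u\subseteq\mathcal Z_f$ for all $f\in\mathcal F^\ell$, that is, $u\in P^\ell$. The component of $\Theta\ket\psi$ along $\ket0^{Y'}$ is $\sqrt{1-\eta}\,\Theta\ket{\Phi_L}$, which therefore lies in the range of $\Psi_{\bar0}$.

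Thus, the projector $\proj0\otimes(I-\Psi_{\bar0})$ vanishes on $\ker\Gamma_0$, and is dominated by the projector onto the support of $\Gamma_0$. Take for $\kappa$ the least nonzero eigenvalue of $\Gamma_0$, or $\kappa=1$ if $\Gamma_0=0$.
\end{proof}

\subsection{The protocol}
\label{subsec:protocol}

Set $g\triangleq\lfloor n/(\ell m)\rfloor$, $N\triangleq mg$, and $k\triangleq\lceil nR\rceil$. We use $m$ groups of $g$ blocks each. The remaining channel uses receive a fixed input and are ignored. Since $N\ell\geq n-\ell m$, we can choose $0<c_2\leq\kappa\sigma/2$ such that, for all large $n$ and all $m\leq c_2n$,
\begin{equation*}
N\ell\geq n/2,\qquad k\leq N\ell R',\qquad m\leq\sigma N.
\end{equation*}
Take $\mathcal C$ and $h$ from Lemma~\ref{lem:code}.

\emph{Preshared state.} Each group has a pointer register $Y$ with basis $\{\ket0\}\cup\{\ket{j,e}:1\leq j\leq g,\ e\in\mathcal E\}$. The groups start in independent copies of
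\begin{equation*}
\ket\Xi\triangleq\sqrt{1-\eta}\,\ket0\ket{\Phi_L}^{\otimes g}+\sqrt{\frac\eta{g|\mathcal E|}}\sum_{j=1}^g\sum_{e\in\mathcal E}\ket{j,e}W_e^{(j)}\ket{\Phi_L}^{\otimes g},
\end{equation*}
where $W_e^{(j)}$ acts on block $j$. Alice holds the systems $A^\ell$, and Bob holds the registers $M$ and the pointers. The Schmidt rank is at most Bob's dimension,
\begin{equation*}
\left(\frac{d^\ell}{|L|}\right)^N(1+g|\mathcal E|)^m\leq2^{nE}\left(\frac{d^\ell n}m\right)^m,
\end{equation*}
which is the claimed bound with $c_1\triangleq d^\ell$.

\emph{Commit phase.} To commit to $s$, Alice draws $\overline X$ uniformly from $h^{-1}(s)$, and then draws $X\in(G^\ell)^N$ uniformly among the representatives of $\overline X$. She applies $W_X$ to her share and sends it through the channel.

In each group, Bob applies to the pointer the instrument with operators $T_j:Y\to Y'$,
\begin{equation*}
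T_j\triangleq\frac1{\sqrt g}\proj0+\sum_{e\in\mathcal E}|e\rangle\!\langle j,e|,\qquad1\leq j\leq g,
\end{equation*}
which satisfy $\sum_jT_j^\dagger T_j=I$. On outcome $j$, he tests block $j$ of that group as in Section~\ref{subsec:test}. The positions, guesses, and outcomes form $C_{\mathrm{com}}$, and the untested blocks form $B_{\mathrm{aux}}$.

\emph{Reveal phase.} Alice sends $x=X$. Bob rejects if $\bar x\notin\mathcal C$ or if some test refutes the corresponding block of $x$. Otherwise, he accepts $\widehat S=h(\bar x)$.

\subsection{Correctness and hiding}
\label{subsec:hiding}

The vector $\sqrt g\,T_j\ket\Xi$ equals $\ket\psi$ on $Y'$ and block $j$, and $\ket{\Phi_L}$ on every other block. Bob's instrument commutes with $W_X$ and with the channel. Hence, when $X=x$, the input to the test of block $j$ is $W_{x_j}\ket\psi$. By Lemma~\ref{lem:test}, $x_j$ is refuted with probability zero, which proves perfect correctness.

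Given $X$ and the noise, Bob's raw view consists of the flags and the state $W_{X+Z^{\ell N}}\ket\Xi^{\otimes m}$. Given only $\overline X$ and the noise, $X+Z^{\ell N}$ is uniform among the representatives of $\overline X+\overline{Z^{\ell N}}$. Thus, the raw view is obtained from $V$ by a fixed preparation map. Since Bob sends nothing, any strategy of his is a further processing of this view. Lemma~\ref{lem:code} and monotonicity of the trace norm give hiding with $\beta_n\triangleq\sup_{N\geq n/(2\ell)}\beta'_N$.

\subsection{Binding}
\label{subsec:binding}

On each untested block, the extractor measures $\{\Psi_{\bar y}\}$ on $B^\ell M$, reads $z$ from the environment, and records $\bar y-\bar z$. By \eqref{eq:covariance}, this amounts to measuring $\{\Psi_{\bar u}\}$ on the input $A^\ell M$. It then looks for a codeword that disagrees with the recorded labels in fewer than $\sigma N$ untested blocks. Two such codewords would be at distance less than $2\sigma N+m\leq3\sigma N$, so there is at most one. The extractor outputs its image under $h$, or a fixed string if there is none.

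Fix a commit strategy, and let $\rho$ be the joint state of the channel inputs, Bob's share, and Alice's memory. A reveal strategy is a POVM $\{\Omega_x\}$ on her memory, where we can ignore malformed decommitments. If she sends $x$ and the event $\{J=0,\widehat S\neq\widetilde S\}$ occurs, then no test refutes $x$, and $\bar x$ disagrees with the recorded labels in at least $\sigma N$ untested blocks.

For tested positions $\mathbf j=(j_1,\ldots,j_m)$, let $\Delta_{\mathbf j,x}$ be the projector for the latter condition on the untested inputs. Let $T_{\mathbf j}\triangleq\bigotimes_iT_{j_i}$, and let $x_{i,j}$ be block $j$ of group $i$. Then
\begin{equation}
\Prb[J=0,\widehat S\neq\widetilde S]\leq\sum_x\Tr[(O_x\otimes\Omega_x)\rho],
\label{eq:bad}
\end{equation}
where
\begin{align}
O_x&\triangleq\sum_{\mathbf j}T_{\mathbf j}^\dagger\Bigl[\Delta_{\mathbf j,x}\otimes\bigotimes_{i=1}^m\bigl(I-\Gamma_{x_{i,j_i}}\bigr)\Bigr]T_{\mathbf j}\notag\\
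&\preceq\sum_{\mathbf j}T_{\mathbf j}^\dagger\Bigl[\Delta_{\mathbf j,x}\otimes\bigotimes_{i=1}^m\Bigl(I-\kappa\proj0\otimes\bigl(I-\Psi_{\bar x_{i,j_i}}\bigr)\Bigr)\Bigr]T_{\mathbf j}.
\label{eq:diagonal}
\end{align}
The inequality holds by Lemma~\ref{lem:test}, because all the tensor factors are positive semidefinite.

For any operators $D_e$ on the blocks,
\begin{equation*}
T_j^\dagger\Bigl(\sum_{e\in\{0\}\cup\mathcal E}\proj e\otimes D_e\Bigr)T_j=\frac1g\proj0\otimes D_0+\sum_{e\in\mathcal E}\proj{j,e}\otimes D_e.
\end{equation*}
Hence, the right-hand side of \eqref{eq:diagonal} acts as a scalar $\lambda(y,\bar u)$ on the subspace where the pointers have values $y=(y_1,\ldots,y_m)$ and the $N$ blocks have labels $\bar u$. Let $|y|$ be the number of nonzero pointers, and let $\delta_i$ be the fraction of blocks of group $i$ in which $\bar u$ and $\bar x$ differ. If $\sum_i\delta_i<\sigma m$, every $\Delta_{\mathbf j,x}$ vanishes on this subspace, so $\lambda(y,\bar u)=0$. Otherwise,
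\begin{equation*}
\lambda(y,\bar u)\overset{(a)}{\leq}\prod_{i:y_i=0}(1-\kappa\delta_i)\overset{(b)}{\leq}e^{-\kappa(\sigma m-|y|)},
\end{equation*}
where $(a)$ follows by bounding the eigenvalue of $\Delta_{\mathbf j,x}$ by one and summing over each $j_i$, and $(b)$ holds because $\delta_i\leq1$. Therefore,
\begin{equation*}
O_x\preceq\sum_ye^{-\kappa(\sigma m-|y|)}\proj y.
\end{equation*}

This operator is independent of $x$ and acts only on Bob's pointers. Alice cannot change their marginal state, under which $|y|$ is binomial with parameters $m$ and $\eta$. By \eqref{eq:bad},
\begin{equation*}
\Prb[J=0,\widehat S\neq\widetilde S]\leq e^{-\kappa\sigma m}(1-\eta+\eta e^\kappa)^m\leq e^{-\kappa(\sigma-2\eta)m}=e^{-\kappa\sigma m/2}\leq e^{-c_2m},
\end{equation*}
where we used $e^\kappa-1\leq2\kappa$ for $\kappa\leq1$. This proves Theorem~\ref{thm:achievability}.

\section{Converse of Theorem \ref{thm:capacity}}
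\label{sec:converse}

We begin by bounding the entropy that the channel adds to a $P$-invariant input.

\begin{lemma}
\label{lem:gain}
Let $\dim B_0\leq K$, and let $\rho^{A^nB_0}$ satisfy $W_u\rho W_u^\dagger=\rho$ for all $u\in P^n$. For $\omega\triangleq\mathcal N_q^{\otimes n}(\rho)$,
\begin{equation*}
H(B^nB_0|F^n)_\omega-H(\rho)\leq nR_q\!\left(\frac{\log K}n\right).
\end{equation*}
\end{lemma}

\begin{proof}
The entropy of a mixture is at most the entropy of its weights plus the average entropy of its components. Since $W_z\rho W_z^\dagger$ depends only on $z+P^n$, this gives
\begin{equation*}
H(B^nB_0|F^n)_\omega\leq nH(Z+P|F)+H(\rho).
\end{equation*}

For the second term of \eqref{eq:rate}, we use \eqref{eq:decomposition}. As the form is nondegenerate on $Q$, the operators indexed by $Q^n$ span a $*$-algebra of dimension $d_P^{2n}$ with trivial center. Hence, $A^n$ factors as $A'A''$ with $\dim A'=d_P^n$, where these operators span all operators on $A'$, and those indexed by $(Q^\perp)^n$ act on $A''$. By invariance, the expansion of $\rho$ in Heisenberg--Weyl operators on $A^n$ contains only indices in $(P^\perp)^n=Q^n\oplus P_0^n$. The operators indexed by $P_0^n$ act on $A''$ and commute with each other, so $\rho$ is classical on $A''$ in their common eigenbasis.

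Let $\rho_{f,u}$ be the average of $W_{Z'^n}\rho W_{Z'^n}^\dagger$ given $F^n=f$ and $U^n=u$. Under the same conditioning, the channel output on $B^nB_0$ is unitarily equivalent to $\rho_{f,u}$. Then,
\begin{align*}
H(B^nB_0|F^n)_\omega-H(\rho)
&\overset{(a)}{\leq}nH(U|F)+\max_{f,u}H(\rho_{f,u})-H(\rho)\\
&\overset{(b)}{\leq}nH(U|F)+n\log d_P+H(A''B_0)_\rho-H(\rho)\\
&=nH(U|F)+n\log d_P+H(B_0|A'')_\rho-H(A'B_0|A'')_\rho\\
&\overset{(c)}{\leq}nH(U|F)+n\log d_P+\log K,
\end{align*}
where $(a)$ is the bound on mixtures, $(b)$ holds because averaging $\rho_{f,u}$ over conjugation by $Q^n$ does not lower its entropy and gives $d_P^{-n}I^{A'}\otimes\rho^{A''B_0}$, and $(c)$ holds because $A''$ is classical.
\end{proof}

Consider a perfectly correct noninteractive $(n,k,K,\beta,\gamma)$ protocol and the following commit strategy. Alice draws $S$ uniformly and commits honestly, except that she applies $W_u$, with $u$ uniform on $P^n$, just before the channel. Let $\rho_s$ be the resulting state of $A^nB_0$ given $S=s$, and let $\omega_s$ be the channel output. Each $\rho_s$ satisfies the hypothesis of Lemma~\ref{lem:gain}.

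The honest success probability is an average, over the noise, of numbers in $[0,1]$. As it equals one, the honest reveal succeeds with certainty for every $f\in\mathcal F^n$ and $z\in\mathcal Z_f$. The extra operator replaces $z$ by $z+u\in\mathcal Z_f$, so the honest reveal still succeeds with certainty. Hence, the extractor for this strategy satisfies $\Prb[\widetilde S\neq S]\leq\gamma$. The channel isometry, Bob's commit operations, and the extractor together form a measurement of $A^nB_0$. By data processing and Fano's inequality,
\begin{equation}
I(S;A^nB_0)_\rho\geq(1-\gamma)k-1.
\label{eq:fano}
\end{equation}

Conjugation by $W_u$ commutes with the channel. Thus, a dishonest Bob can produce $\omega_s$ against an honest Alice by applying the random $W_u$ to his output. Hiding and the continuity bound for conditional entropy \cite[Th.~11.10.3]{wilde} give, for $\beta\leq1$,
\begin{equation}
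I(S;F^nB^nB_0)_\omega\leq\beta k+2.
\label{eq:leak}
\end{equation}
We obtain
\begin{align*}
(1-\beta-\gamma)k-3
&\overset{(a)}{\leq}I(S;A^nB_0)_\rho-I(S;B^nB_0|F^n)_\omega\\
&\overset{(b)}{\leq}2^{-k}\sum_s\bigl[H(B^nB_0|F^n)_{\omega_s}-H(\rho_s)\bigr]\\
&\overset{(c)}{\leq}nR_q\!\left(\frac{\log K}n\right),
\end{align*}
where $(a)$ follows from \eqref{eq:fano}, \eqref{eq:leak}, and the independence of $S$ and $F^n$, $(b)$ holds because concavity of entropy gives $H(B^nB_0|F^n)_\omega\geq H(A^nB_0)_\rho$ for the states averaged over $s$, and $(c)$ is Lemma~\ref{lem:gain}. Since $R_q$ is continuous and nondecreasing, $C_0(E;\mathcal N_q)\leq R_q(E)$.

\section{Interactive Protocols: Proof of Theorem \ref{thm:lower}}
\label{sec:interactive}

Fix a protocol as in Theorem~\ref{thm:lower}. Section~\ref{subsec:rank} describes which records of Alice and Bob can occur together. Section~\ref{subsec:lists} deduces that Alice can open many strings, and Section~\ref{subsec:attack} turns this into an attack.

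\subsection{A rank bound for each transcript}
\label{subsec:rank}

Run the honest protocol with $S$ uniform, and let $\tau$ be the transcript of the commit phase. Write every local operation in Kraus form, including Alice's honest reveal operation, and finally measure all remaining local systems in fixed bases. Alice's \emph{record} $a$ lists $S$ and all her Kraus indices and outcomes. Bob's record $b$ lists the flags $f\in\mathcal F^n$ and all his Kraus indices and outcomes. Thus, $(\tau,a)$ determines the honest decommitment, and $(\tau,b)$ determines $C_{\mathrm{com}}$.

For fixed $(\tau,a)$, Alice's operations compose to a linear map from her initial share to $A^n$, since she never receives a quantum system. Applied to the preshared state, it gives an unnormalized vector $\psi_{\tau,a}$ of $A^nB_0$. For fixed $(\tau,b)$, Bob's operations compose to a linear functional $\varphi_{\tau,b}$ on $B^nB_0$. Operations on different systems commute, so
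\begin{equation}
\Prb[\tau,a,b]=2^{-k}\sum_{z\in\mathcal Z_f}q^{\otimes n}(f,z)\,\bigl|\varphi_{\tau,b}(W_z\psi_{\tau,a})\bigr|^2.
\label{eq:joint}
\end{equation}

\begin{lemma}
\label{lem:rank}
For each $\tau$, there are vectors $x_a\in\mathbb C^K$ and linear forms $y_b$ on $\mathbb C^K$ such that
\begin{equation*}
y_b(x_a)\neq0\iff\Prb[\tau,a,b]>0.
\end{equation*}
\end{lemma}

\begin{proof}
For $f\in\mathcal F$, let $\mathcal K_f\triangleq\spn\{W_z:z\in\mathcal Z_f\}$. For a parameter $\xi=(u,\Theta)\in\mathbb C^d\times\mathbb C^{d\times d}$, define
\begin{equation*}
v_f(\xi)\triangleq\begin{cases}W_{z_f}(\Theta-\Theta^{\mathsf T})u,&\text{if }\mathcal Z_f=G\setminus\{z_f\},\\\Theta u,&\text{if }\mathcal Z_f=G.\end{cases}
\end{equation*}
We claim that the matrices $v_f(\xi)u^{\mathsf T}$ span $\mathcal K_f$. This is clear in the second case. In the first, $W_{z_f}^\dagger\mathcal K_f$ is the space of traceless matrices. We always have $u^{\mathsf T}(\Theta-\Theta^{\mathsf T})u=0$. Conversely, if $u\neq0$ and $u^{\mathsf T}v=0$, then $v=(\Theta-\Theta^{\mathsf T})u$ for $\Theta=vw^{\mathsf T}$ with $w^{\mathsf T}u=1$. We thus obtain all traceless matrices of rank one. These include $e_ie_j^{\mathsf T}$ and $(e_i-e_j)(e_i+e_j)^{\mathsf T}$ for distinct standard basis vectors $e_i,e_j$, which span the traceless matrices.

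For $\boldsymbol\xi=(\xi_1,\ldots,\xi_n)$, consider the polynomial
\begin{equation*}
\pi_{a,b}(\boldsymbol\xi)\triangleq\varphi_{\tau,b}\Bigl(\Bigl[\bigotimes_{i=1}^nv_{f_i}(\xi_i)u_i^{\mathsf T}\Bigr]\psi_{\tau,a}\Bigr),
\end{equation*}
where $f$ is the flag sequence in $b$. The bracketed operators span $\bigotimes_i\mathcal K_{f_i}=\spn\{W_z:z\in\mathcal Z_f\}$. By \eqref{eq:joint}, $\pi_{a,b}$ is identically zero if and only if $\Prb[\tau,a,b]=0$. There are finitely many pairs $(a,b)$, so we can fix one $\boldsymbol\xi$ at which none of the nonzero polynomials vanishes. Set
\begin{equation*}
x_a\triangleq\Bigl(\bigotimes_iu_i^{\mathsf T}\Bigr)\psi_{\tau,a},\qquad
y_b(x)\triangleq\varphi_{\tau,b}\Bigl(\bigotimes_iv_{f_i}(\xi_i)\otimes x\Bigr).
\end{equation*}
These are a vector of $B_0$ and a linear form on $B_0$, with $y_b(x_a)=\pi_{a,b}(\boldsymbol\xi)$. Finally, $\dim B_0\leq K$.
\end{proof}

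\subsection{Lists of strings that Alice can open}
\label{subsec:lists}

Fix $t\geq1$ and set $\theta\triangleq2^{-k/t}<1$. For $\Prb[\tau,a]>0$, let $\mathcal L(\tau,a)$ be the set of strings $s'$ for which some decommitment makes Bob accept $s'$ with probability greater than $\theta$, conditioned on $(\tau,a)$. By perfect correctness, this list contains the string in $a$. Let $w(s,\tau)$ be the maximum of $1/|\mathcal L(\tau,a)|$ over the records $a$ with string $s$ and $\Prb[\tau,a]>0$. If there is no such record, let $w(s,\tau)\triangleq0$.

\begin{lemma}
\label{lem:lists}
For every $\tau$, we have $\sum_sw(s,\tau)\leq\binom{K+t-1}t$.
\end{lemma}

\begin{proof}
Let $\mathcal S\triangleq\{s:w(s,\tau)>0\}$. For $s\in\mathcal S$, pick a record $a(s)$ that attains the maximum, and let $\mathcal L_s\triangleq\mathcal L(\tau,a(s))$. Take $x_a$ and $y_b$ from Lemma~\ref{lem:rank}.

Fix $s\in\mathcal S$ and draw $b$ from $\Prb[\,\cdot\mid\tau,a(s)]$. Then $y_b(x_{a(s)})\neq0$ with probability one. Let $s'\in\mathcal S\setminus\mathcal L_s$. If $y_b(x_{a(s')})\neq0$, then $(\tau,a(s'),b)$ occurs with positive probability in an honest run. Perfect correctness then forces Bob, with record $b$, to accept $s'$ when he receives the decommitment of $a(s')$. Since $s'\notin\mathcal L_s$,
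\begin{equation*}
\Prb\bigl[y_b(x_{a(s')})\neq0\bigm|\tau,a(s)\bigr]\leq\theta.
\end{equation*}
Draw $b_1,\ldots,b_t$ independently in this way, and set $g_s\triangleq y_{b_1}\cdots y_{b_t}$. As $(2^k-1)\theta^t<1$, the union bound gives a choice for which
\begin{equation}
g_s(x_{a(s)})\neq0,\qquad g_s(x_{a(s')})=0\quad\text{for all }s'\in\mathcal S\setminus\mathcal L_s.
\label{eq:separate}
\end{equation}

Now order $\mathcal S$ uniformly at random, and keep $s$ if it comes first in $\mathcal L_s\cap\mathcal S$. This has probability at least $1/|\mathcal L_s|$, so some order keeps at least $\sum_sw(s,\tau)$ strings. If $s$ is kept and $s'$ precedes $s$, then $s'\notin\mathcal L_s$. By \eqref{eq:separate}, the matrix $[g_s(x_{a(s')})]$ indexed by the kept strings is triangular with nonzero diagonal. Hence, the corresponding $g_s$ are linearly independent. They are homogeneous polynomials of degree $t$ in $K$ variables, and these form a space of dimension $\binom{K+t-1}t$.
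\end{proof}

\subsection{The attack}
\label{subsec:attack}

A dishonest Alice draws $S$ uniformly and performs her honest operations in the refined form of Section~\ref{subsec:rank}. She completes her record $a$ locally before the commit phase ends. Let $\widetilde S$ be the output of the extractor for this strategy. In the reveal phase, she draws $S'$ uniformly from $\mathcal L(\tau,a)$ with fresh randomness, and sends the best decommitment for $S'$. Then,
\begin{align*}
\gamma&\geq\Prb[J=0,\widehat S=S']-\Prb[S'=\widetilde S]\\
&\overset{(a)}{\geq}\theta-\E\left[\frac1{|\mathcal L(\tau,a)|}\right]\\
&\geq\theta-\E[w(S,\tau)]\\
&\overset{(b)}{\geq}\theta-\frac\beta2-\max_\tau2^{-k}\sum_sw(s,\tau)\\
&\overset{(c)}{\geq}\theta-\frac\beta2-2^{-k}\binom{K+t-1}t,
\end{align*}
where $(a)$ holds by the definition of the lists and because $S'$ is independent of $\widetilde S$ given $(\tau,a)$. Step $(b)$ holds because $0\leq w\leq1$ and because Bob sees $\tau$, so that hiding places $(S,\tau)$ within total variation distance $\beta/2$ of an independent pair with $S$ uniform. Step $(c)$ is Lemma~\ref{lem:lists}. This proves \eqref{eq:lower}, and the statement for $K=1$ follows by letting $t\to\infty$.

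To prove \eqref{eq:linear}, take $t\triangleq\lceil2k/\log(1/\epsilon)\rceil$, so that $2^{-k/t}\geq\sqrt\epsilon$, and let $r\triangleq\epsilon^{-1/4}-1$. By \eqref{eq:lower} and the binomial theorem,
\begin{equation*}
\sqrt\epsilon\,(1-\sqrt\epsilon)\,2^k\leq\binom{K-1+t}{K-1}\leq\frac{(1+r)^{K-1+t}}{r^{K-1}}\leq e^{K/r}(1+r)^t\leq e^{K/r}\,2^{k/2}\epsilon^{-1/4}.
\end{equation*}
Taking logarithms gives \eqref{eq:linear} and completes the proof of Theorem~\ref{thm:lower}.

\section{Concluding Remarks}
\label{sec:conclusion}

For channels $\mathcal N_q$, the noninteractive capacity with perfect correctness is given by \eqref{eq:rate}, and it equals \eqref{eq:chou} when the supports of the noise have no common period. For the channels of Corollary~\ref{cor:threshold} and fixed nontrivial errors, the entanglement needed at any positive rate below $C_0(0;\mathcal N_q)$ is $\Theta(\log n)$ ebits, with or without interaction.

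Our bounds do not determine the dependence on vanishing errors. For these channels, if $\gamma+\beta/2\leq\epsilon$ and $\epsilon\to0$ subexponentially, then \eqref{eq:linear} requires $\log n+\Omega(\log(1/\epsilon))$ ebits, while Theorem~\ref{thm:achievability} uses $O(\log(1/\gamma)\log n)$. Also, the proof of Theorem~\ref{thm:lower} uses the fact that Bob measures before he receives the decommitment, as in \cite{chou}, so it does not cover quantum verification. The interactive capacity with perfect correctness, and the extension to general quantum channels, are left open.

\appendices

\section{Proof of Lemma \ref{lem:entropy}}
\label{app:entropy}

Let $\Lambda$ be a maximal self-orthogonal subgroup of $P$. The form is nondegenerate on $P/P_0$, so $|\Lambda|^2=|P||P_0|$, and therefore $|\Lambda|d_P=d$. Let $\nu$ be the largest power of $p$ not exceeding $\min\{2^{\ell E},d_P^{\ell-1}\}$. Draw $L'$ uniformly among the self-orthogonal subgroups of $Q^\ell$ of order $d_P^\ell/\nu$, and set $L\triangleq\Lambda^\ell\oplus L'$. By \eqref{eq:decomposition}, $L$ is self-orthogonal. Moreover, $d^\ell/|L|=\nu\leq2^{\ell E}$, and $\nu<d^\ell$ gives $L\neq\{0\}$. The coset $Z^\ell+L+P^\ell$ is in one-to-one correspondence with $(U^\ell,Z'^\ell+L')$, so
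\begin{equation}
H(Z^\ell+L+P^\ell|F^\ell)=\ell H(U|F)+H(Z'^\ell+L'|F^\ell,U^\ell).
\label{eq:chain}
\end{equation}

The symplectic group of $Q^\ell$ is transitive on nonzero vectors and preserves the distribution of $L'$. Hence, each nonzero vector lies in $L'$ with probability at most $|L'|/|Q|^\ell=1/(\nu d_P^\ell)$. Let $\mu$ be the conditional distribution of $Z'^\ell$ given a value of $(F^\ell,U^\ell)$. For each $z$ in its support, Jensen's inequality gives
\begin{equation*}
\E_{L'}[-\log\mu(z+L')]\geq-\log\Bigl(\mu(z)+\frac1{\nu d_P^\ell}\Bigr)\geq\min\{-\log\mu(z),\log(\nu d_P^\ell)\}-1.
\end{equation*}
Averaging over the noise and using the law of large numbers, we get
\begin{equation*}
\liminf_{\ell\to\infty}\frac1\ell\E_{L'}H(Z'^\ell+L'|F^\ell,U^\ell)\geq\min\{H(Z'|F,U),\ \log d_P+E,\ 2\log d_P\}.
\end{equation*}
The last term can be dropped because $H(Z'|F,U)\leq\log|Q|$. By \eqref{eq:split} and \eqref{eq:chain}, some $L'$ has the required property for all large $\ell$.

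\section{Proof of Lemma \ref{lem:code}}
\label{app:code}

We use the leftover hash lemma in the following form \cite{dors}. If $X$ can be guessed from $V$ with probability at most $\lambda$, then some function $h$ with values in $\{0,1\}^j$ makes the distribution of $(h(X),V)$ lie within $\sqrt{2^j\lambda}$, in $\ell_1$ norm, of the product of the uniform distribution and the distribution of $V$.

Let $H\triangleq H(Z^\ell+L+P^\ell|F^\ell)$, and choose $\delta>0$ with $H-3\delta>\ell R'$. Choose $\sigma\in(0,1/6]$ with $h_2(3\sigma)+3\sigma\log|\mathcal X|\leq\delta$, where $h_2$ is the binary entropy. A Hamming ball of radius $3\sigma N$ in $\mathcal X^N$ has at most $2^{N\delta}$ elements. Greedy selection therefore gives a code $\mathcal C'$ of distance at least $3\sigma N$ with $|\mathcal C'|\geq|\mathcal X|^N2^{-N\delta}$.

Let $\overline X$ be uniform on $\mathcal C'$, and let $\mu$ be the resulting distribution of $V$. Let $\mathcal T$ be the event that the value of $\overline{Z^{\ell N}}$ has conditional probability at most $2^{-N(H-\delta)}$ given $F^{\ell N}$. By the law of large numbers, $\Prb[\mathcal T]\to1$. Conditioned on $\mathcal T$, the probability of guessing $\overline X$ from $V$ is at most
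\begin{equation*}
\frac1{\Prb[\mathcal T]}\sum_f\Prb[F^{\ell N}=f]\sum_{\bar y\in\mathcal X^N}\frac{2^{-N(H-\delta)}}{|\mathcal C'|}\leq\frac{2^{-N(H-2\delta)}}{\Prb[\mathcal T]}.
\end{equation*}
Apply the leftover hash lemma with $j=k+1$, and then remove the conditioning. We obtain $h:\mathcal C'\to\{0,1\}^{k+1}$ such that
\begin{equation*}
\sum_s\bigl\|r_s\mu_s-2^{-(k+1)}\mu\bigr\|_1\leq\zeta_N\triangleq\sqrt{\frac{2^{1-N\delta}}{\Prb[\mathcal T]}}+4(1-\Prb[\mathcal T]),
\end{equation*}
where $r_s\triangleq\Prb[h(\overline X)=s]$ and $\mu_s$ is the distribution of $V$ given $h(\overline X)=s$. Note that $\zeta_N\to0$.

By Markov's inequality, at least $2^k$ values of $s$ satisfy $\|2^{k+1}r_s\mu_s-\mu\|_1\leq2\zeta_N$. For these values, $|2^{k+1}r_s-1|\leq2\zeta_N$. Hence, $r_s>0$ for large $N$, and $\|\mu_s-\mu\|_1\leq4\zeta_N$. Keep $2^k$ such values, identify them with $\{0,1\}^k$, and let $\mathcal C$ be their preimage under $h$. The lemma follows with $\beta'_N\triangleq4\zeta_N$.

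\end{document}
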